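# How Much Robustness Can a Lipschitz Standard Deviation Network Certify?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bergstrom, Sager and Anderson certify Gaussian randomized smoothing (RS) whose standard deviation is a Lipschitz function of the input. We ask how much of the margin of a data distribution such a model can certify, and answer exactly in high dimension. Suppose that $n$ classes are $2r$ apart, inputs have root mean square at most $a$, and the standard deviation is at most $b$. As the dimension grows and then the floor on the class scores is removed, the minimax certified accuracy at radius $\rho$ tends to the staircase
$$\frac1n\min\Big\{n,\ 1+\Big\lfloor \frac{\kappa r}{\rho}\Big\rfloor\Big\},\qquad \kappa=\frac{b}{\sqrt{b^2+2a^2}},$$
away from its jumps. For standard RS the limit is $1/n$. The optimum is attained by a base classifier that sees only the norm of its input, and no black-box certificate improves on it. We also find the curve for any fixed number of blockwise standard deviations. Finally, certifying *every* point has a phase transition: a positive radius can be guaranteed if and only if $b>a$. For two classes, the optimal radius is then $r\sqrt{(b^2-a^2)/(b^2+a^2)}$.

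## 1 Introduction

Small adversarial perturbations can change the predictions of accurate classifiers. Randomized smoothing [1, 2] addresses this by averaging a base classifier over Gaussian noise and converting the averaged scores into a certified radius. More noise gives a larger radius for the same scores, but also blurs the classes together. Input-dependent smoothing tries to ease this conflict by letting the noise level vary.

Bergstrom, Sager and Anderson [3] let a Lipschitz network $\sigma$ choose the noise level. They bound the Lipschitz constant of $\Phi^{-1}\circ\overline g_i$, where $\overline g_i$ is a smoothed score. In dimension $d$, their bound is about $(1+\sqrt{2d}\,\mathrm{Lip}(\sigma))/\sigma_{\min}$. For equal scores, their radius therefore never exceeds that of standard RS at the smallest noise level. Any gain over that baseline must come from better scores, so $\sigma$ must do part of the classifying.

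This raises our question: *how much of a classification problem can be carried by the standard deviation network, once the certificate has charged for its Lipschitz constant?* We show that it can carry the whole problem, and we determine the exact worst-case cost in radius.

### 1.1 Related Works

Alfarra et al. [4] optimize the noise level for each input and use a memory to keep the certificates consistent. Súkeník et al. [5] derive Neyman–Pearson certificates for a varying noise level, and show that these tolerate relative changes of only $O(d^{-1/2})$. Sun et al. [6] avoid this restriction by certifying separately that the noise level is locally constant. These works and [3] analyze the certificate of a given model. We optimize over all models, and show that variation of order $d^{-1/2}$ across the class boundaries is enough to encode the labels.

The closest work on expressive power concerns constant noise. Gao et al. [7] show that smoothing can shrink the set of realizable hypotheses. Mohapatra et al. [8] show that it can shrink decision regions, and Pal and Sulam [9] bound the excess risk under noise-augmented training. Without smoothing, separated data always admit a robust Lipschitz classifier [10]. We know of no earlier minimax result for input-dependent smoothing.

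We borrow several ideas. A single high-dimensional sample can reveal its noise level, which is used to explain blind denoisers [11, 12]. A Gaussian signal, on the other hand, cannot be told apart from Gaussian noise [13]. Our main construction cancels the known quantity $\|x\|^2$ modulo a period, as in precoding against known interference [14, 15]. Lemma 1 is a standard local asymptotic normality argument, and Lemma 2 uses worst-case classifiers of the kind in [1, 5].

### 1.2 Contributions

1. We determine the limiting minimax certified accuracy for the model and radius of [3]. The best black-box certificate gives the same curve, whereas standard RS does no better than guessing.
2. We solve the same problem with $q$ standard deviations, one for each block of coordinates. The answer is a packing number in $\mathbb R^q$. Certifying $n$ classes at the two-class radius requires $q\ge n-1$, and this suffices.
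3. For one standard deviation, we find the noise level above which every point can be certified, and the exact radius for two classes.

All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the standard basis vectors, and $[n]=\{1,\dots,n\}$. The standard normal density and distribution function are $\phi$ and $\Phi$. Those of $\chi^2_d$ are $f_{\chi^2_d}$ and $F_{\chi^2_d}$.

The integers $n\ge2$, $q\ge1$ and the numbers $a,b,r>0$ are fixed throughout. The dimension is $d=qD$, and $x\in\mathbb R^d$ is split into blocks $x_1,\dots,x_q\in\mathbb R^D$. For $s\in(0,\infty)^q$, let
$$P_{x,s}=\mathcal N\big(x,\operatorname{diag}(s_1^2I_D,\dots,s_q^2I_D)\big).$$
The symbol $o(1)$ refers to $D\to\infty$.

Let $N_q(t)$ be the largest number of points in $\mathbb R^q$ whose mutual distances all lie in $[1,t]$. Thus $N_q(t)=1$ for $t<1$, $N_q(1)=q+1$, and $N_1(t)=1+\lfloor t\rfloor$. The function $N_q$ is nondecreasing and, by compactness, right-continuous.

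### 2.2 Problem Statement

Fix a score floor $p\in(0,1/n)$, called $p_{\min}$ in [3], and put $z=\Phi^{-1}(1-p)$. A *model* consists of:

- a Borel base classifier $g\colon\mathbb R^d\to[p,1]^n$ with $\sum_i g_i=1$;
- a Lipschitz map $\sigma\colon\mathbb R^d\to(0,b]^q$ with $\sigma_{\min}:=\inf_{x,l}\sigma_l(x)>0$.

Define
$$U(x,s)=\int g\,dP_{x,s},\qquad \overline g(x)=U(x,\sigma(x)),\qquad \lambda=\mathrm{Lip}(\sigma),\qquad \Lambda=\sqrt{2D}\,\lambda,$$
where $\mathrm{Lip}$ is the least Lipschitz constant. The *gap* at a labeled point is
$$\Gamma(x,y)=\Phi^{-1}(\overline g_y(x))-\max_{i\ne y}\Phi^{-1}(\overline g_i(x)).$$
It is at most $2z$. The case $q=1$ is the isotropic model of [3].

**Theorem 1** (Bergstrom et al. [3, Theorems 2 and 3]). *Let $q=1$ and let $\sigma$ be differentiable. Put $\epsilon_0(u)=F_{\chi^2_d}^{-1}(1-u)$ and $R(u)=\epsilon_0(u)f_{\chi^2_d}(\epsilon_0(u))/\phi(\Phi^{-1}(u))$, and suppose that $R$ decreases on $[p,1-p]$. Then $y$ maximizes $\overline g(x+\delta)$ whenever*
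$$\|\delta\|\le\overline r(x,y):=\frac{\Gamma(x,y)}{2L},\qquad L=\frac{1+2\lambda R(p)}{\sigma_{\min}}.$$

To separate the limits of the model from those of one formula, we also consider the *optimal black-box radius* $r^*(x,y)$. Call a pair $(g',\sigma')$ consistent at $x$ if:

- $g'$ is a Borel map into the probability vectors, with no floor;
- $\sigma'\colon\mathbb R^d\to[\sigma_{\min},\infty)^q$ is $\lambda$-Lipschitz;
- $\sigma'(x)=\sigma(x)$ and $\overline g'(x)=\overline g(x)$.

Then $r^*(x,y)$ is the supremum of the $\rho$ such that $y$ maximizes $\overline g'$ within distance $\rho$ of $x$ for every consistent pair. It is $0$ if there is no such $\rho$. This radius is valid by definition. It dominates every certificate that is valid for all base classifiers and uses only $\overline g(x)$, $\sigma(x)$, $\sigma_{\min}$ and $\lambda$.

We say that $(x,y)$ is *certified at radius $\rho$* if its radius is at least $\rho$. **All results below hold with $r^*$, and, when $q=1$, also with $\overline r$.** They do not rely on Theorem 1.

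**Assumption 1.** The data distribution $Q$ is supported in $\mathcal X_d\times[n]$, where
$$\mathcal X_d=\{x\in\mathbb R^d:\|x_l\|\le a\sqrt D\text{ for all }l\}.$$
Points of the support with different labels are at least $2r$ apart.

The set $\mathcal X_d$ contains the cube $[-a,a]^d$. Under Assumption 1, predicting the nearest class is correct and robust at every radius below $r$, and no larger radius can be guaranteed. We compare this benchmark with the *minimax certified accuracy*
$$A_{d,p}(\rho)=\inf_{Q}\ \sup_{(g,\sigma)}\ Q\big((x,y)\text{ is certified at radius }\rho\big),$$
where $Q$ ranges over the distributions satisfying Assumption 1. Either inner or outer measure may be used here, since our bounds pass through Borel sets.

## 3 Theoretical Analysis and Minimax Certified Accuracy of Input-Dependent Smoothing

The first two lemmas describe what a certificate charges for a varying standard deviation.

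**Lemma 1.** *For Gaussians $P_{x,s}$ and $P_{x',s'}$, put*
$$\mu^2=\sum_{l=1}^q\frac{\|x_l'-x_l\|^2+2D(s_l'-s_l)^2}{s_l^2}.$$
*Let $f\colon\mathbb R^d\to[0,1]$ be Borel with $\int f\,dP_{x,s}\in[p,1-p]$. Then, uniformly over bounded $\mu$,*
$$\Big|\Phi^{-1}\Big(\int f\,dP_{x',s'}\Big)-\Phi^{-1}\Big(\int f\,dP_{x,s}\Big)\Big|\le\mu+o(1).$$

**Lemma 2.** *Fix $p$ and $\rho>0$. The following hold uniformly over models and points.*

*(a) Suppose that $(x,y)$ is certified at radius $\rho$, and let $s=\min_l\sigma_l(x)$. Then*
$$\Gamma(x,y)\ge 2\rho/s\qquad\text{and}\qquad\Gamma(x,y)\ge2\rho\Lambda/s-o(1).$$
*In particular, $s\ge\rho/z$ and $\Lambda\le bz/\rho+o(1)$.*

*(b) If $\Gamma(x,y)\ge 2\rho(1+\Lambda)/\sigma_{\min}+1$ and $d$ is large, then $(x,y)$ is certified at radius $\rho$.*

Next we build data on which the position of the noisy input says almost nothing about the label. Let $m$ be a multiple of $n$, fixed as $d$ grows. For $j\in[m]$, let $\xi_j=\sqrt2\,r\,e_j$, and give it the label $y_j\in[n]$ with $y_j\equiv j \pmod n$. Distinct $\xi_j$ are exactly $2r$ apart.

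For $\alpha\in(0,a)$, let $X=X_\alpha\in\mathbb R^d$ have its first $m$ coordinates equal to zero and the others independent $\mathcal N(0,\alpha^2)$. Let $J$ be independent of $X$ and uniform on $[m]$. Let $Q_{\alpha,m}$ be the law of $(X+\xi_J,y_J)$ conditioned on $X+\xi_J\in\mathcal X_d$. This event does not depend on $J$ and has probability $1-o(1)$. The law $Q_{\alpha,m}$ satisfies Assumption 1.

**Lemma 3.** *For all $x$, $s$ and $i$,*
$$\sum_{j=1}^m\big(U_i(x+\xi_j,s)-U_i(x,s)\big)^2\le e^{2r^2/s_1^2}.$$

For large $m$, the labels must therefore be transmitted through $\sigma$. The next lemma limits how well a base classifier can read them. At a typical input, it barely notices when a little signal is exchanged for noise. For $t\in[0,\infty)^q$, define
$$X^t_l=e^{-t_l}X_l,\qquad s^t_l=\sqrt{s_l^2+\alpha^2(1-e^{-2t_l})}.$$

**Lemma 4.** *Let $\xi\in\{0,\xi_1,\dots,\xi_m\}$, $\tau=\max_l t_l$ and $s_-=\min_l s_l$. For every $i$,*
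$$\Big\|\sup_{0\le u\le1}\big|U_i(\xi+X^{ut},s^{ut})-U_i(\xi+X,s)\big|\Big\|_{L^2}\le\frac{\alpha\sqrt\tau}{s_-}+\frac{\sqrt{2m}\,\alpha^2\tau}{s_-^2}.$$

**Lemma 5.** *Fix $s_0,\delta>0$. Let $s,s'\in[s_0,b]^q$ be deterministic, possibly depending on $d$, with $\sqrt{2D}\|s-s'\|$ bounded. For any sequence of base classifiers and every $i$, with probability $1-o(1)$,*
$$\big|\Phi^{-1}(U_i(X,s))-\Phi^{-1}(U_i(X,s'))\big|\le\Big(\sum_{l=1}^q\frac{2D(s_l-s'_l)^2}{s_l^2+2\alpha^2}\Big)^{1/2}+\delta .$$

Lemmas 2 and 5 explain the constant $\kappa$. A certificate charges for changes in $\sigma$ at the rate $\sqrt{2D}/s$. At typical inputs, the scores respond at a rate of at most $\sqrt{2D}/\sqrt{s^2+2\alpha^2}$. Different labels thus need well-separated values of $\sigma$, while the Lipschitz constant keeps those values close together. This gives a packing constraint.

**Lemma 6.** *Fix $p$, $\alpha\in(0,a)$, $k\ge2$ and $\rho,\varepsilon,\eta>0$. For every sufficiently large $m$, and then every sufficiently large $d$, the following holds. If a model has certified accuracy at least $(k-1)/n+\varepsilon$ at radius $\rho$ on $Q_{\alpha,m}$, then $\sigma$ is not constant, and*
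$$k\le N_q\Big(\frac r\rho\cdot\frac{\varsigma}{\sqrt{\varsigma^2+2\alpha^2}}+\eta\Big),\qquad\text{where }\varsigma=\min_l\mathbb E\,\sigma_l(X_\alpha).$$

Our main theorem shows that this is the only obstruction.

**Theorem 2.** *Let $\kappa=b/\sqrt{b^2+2a^2}$, and define*
$$A(\rho)=\frac1n\min\{n,\ N_q(\kappa r/\rho)\}.$$
*For every $p$ and every $\rho>0$,*
$$\limsup_{d\to\infty}A_{d,p}(\rho)\le A(\rho).$$
*For every $\rho>0$ other than the finitely many jumps of $A$,*
$$\lim_{p\to0}\ \liminf_{d\to\infty}A_{d,p}(\rho)=A(\rho).$$
*If $\sigma$ is required to be constant, both statements hold for all $\rho>0$ with $1/n$ in place of $A(\rho)$.*

**Remark 1.** For $q=1$, the limiting accuracy equals one up to radius $\kappa r/(n-1)$. It equals one for all $\rho<\kappa r$ if and only if $q\ge n-1$. Beyond $\kappa r$, no fixed number of standard deviations beats guessing. Since $\overline r$ and $r^*$ give the same curve, the radius of [3] is minimax optimal among black-box certificates in this limit.

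The construction also applies to data that are not separated.

**Corollary 1.** *Let $q=1$, $\rho<\kappa r/(n-1)$ and $\varepsilon>0$. For all small $p$, and then all large $d$, there is a single base classifier $g$, depending only on the norm of its input, with the following property. Let $Q$ be any distribution on $\mathcal X_d\times[n]$. Suppose that some classifier predicts $y$ on the whole open ball of radius $r$ around $x$ with $Q$-probability $A_0$. Then, for some $\sigma$, the model $(g,\sigma)$ has certified accuracy at least $A_0-\varepsilon$ at radius $\rho$.*

The loss $\varepsilon$ cannot simply be removed. For $q=1$, let $\rho_{d,p}$ be the supremum of the $\rho$ such that every $Q$ satisfying Assumption 1 admits a model with certified accuracy exactly one at radius $\rho$. Set $\rho_{d,p}=0$ if there is no such $\rho>0$.

**Theorem 3.** *Let $q=1$. If $b\le a$, then $\rho_{d,p}\to0$ as $d\to\infty$, for every $p$. If $b>a$, then*
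$$\frac{b^2-a^2}{(n-2)b^2+\sqrt{b^4-a^4}}\le\liminf_{p\to0}\liminf_{d\to\infty}\frac{\rho_{d,p}}r\le\sup_p\limsup_{d\to\infty}\frac{\rho_{d,p}}r\le\frac1{n-1}\sqrt{\frac{b^2-a^2}{b^2+a^2}}.$$
*For $n=2$, the outer bounds are equal.*

**Remark 2.** The transition comes from a constraint on total power. On the hard data, if every point is certified, then $\|x\|^2/d+\sigma^2(x)$ cannot increase appreciably along typical rays from the origin. It starts at no more than $b^2$, so at most $b^2-a^2$ is left for the noise variance at the boundary.

## 4 Numerical Examples

Table 1 evaluates the limits for $a=1/2$. These are evaluations of the formulas, not experiments. After centering, every image in $[0,1]^d$ lies in $\mathcal X_d$, so the entries are asymptotic guarantees for separated image data.

Table 1: Limiting worst-case certified radius, as a fraction of the margin $r$.

| Setting | $b=0.25$ | $b=0.5$ | $b=1$ | $b=2$ |
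|---|---|---|---|---|
| Standard RS, accuracy a fixed amount above $1/n$ | 0 | 0 | 0 | 0 |
| $n=2$, $q=1$, accuracy tending to one | 0.333 | 0.577 | 0.816 | 0.943 |
| $n=2$, $q=1$, accuracy exactly one | 0 | 0 | 0.775 | 0.939 |
| $n=10$, $q=1$, accuracy tending to one | 0.037 | 0.064 | 0.091 | 0.105 |
| $n=10$, $q=9$, accuracy tending to one | 0.333 | 0.577 | 0.816 | 0.943 |

Much of the effect survives at the floor $p=10^{-7}$ used in [3]. Take $n=2$, $a=1/2$, $b=r=1$, and $\Delta=10$ in the construction for Theorem 3. For large $d$, its estimates give $\Gamma\ge9.88$ and $L\le8.56$. Hence $\overline r\ge0.57$ at every data point.

## 5 Conclusions and future work

A Lipschitz standard deviation map can take over the classification task. The factor $\sqrt d$ in the certificate of [3] is offset by the precision with which a noisy input reveals its noise level. The remaining worst-case cost is set by the signal-to-noise ratio and a packing number.

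Our results are asymptotic in the dimension and assume exact expectations. The upper bounds apply to every architecture, including any pre-trained base classifier. They do not cover certificates that use more information, such as local constancy of $\sigma$ [6]. The constructions use general Lipschitz maps and do not bound network size. The exact constant in Theorem 3 for $n\ge3$ remains open, as do the optimal constants for data confined to a cube.

## A Proofs

We use three standard facts.

**(F1)** Let $Z\sim\mathcal N(0,I_D)$ and let $e$ be a unit vector. The law of $\big(e^\top Z,\ (\|Z\|^2-D)/\sqrt{2D}\big)$ does not depend on $e$ and tends to $\mathcal N(0,I_2)$. Hence, uniformly in $x\in\mathbb R^D$ and $s>0$, the variable $\|x+sZ\|^2$ is asymptotically normal, with mean $\|x\|^2+Ds^2$ and variance $2Ds^4+4s^2\|x\|^2$.

**(F2)** Differentiating the Gaussian density and applying Cauchy–Schwarz gives
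$$\|\nabla_xU_i(x,s)\|\le\frac1{\min_ls_l},\qquad\|\nabla_sU_i(x,s)\|\le\frac{\sqrt{2D}}{\min_ls_l}.$$

**(F3)** The Gaussian Poincaré inequality gives $\mathbb E\|\sigma(X_\alpha)-\mathbb E\sigma(X_\alpha)\|^2\le q\alpha^2\lambda^2$.

### Proof of Lemma 1

Put $\zeta_l=(x_l'-x_l)/s_l$, $h_l=\sqrt{2D}(s'_l/s_l-1)$ and $\gamma_l=s_l/s'_l$. Let $u$ and $u'$ be the integrals of $f$ under $P_{x,s}$ and $P_{x',s'}$. By compactness, it suffices to consider sequences along which $u,u',\|\zeta_l\|,h_l$ converge. Write $u_0,u_0',\mu_0$ for the limits of $u,u',\mu$.

Let $\mathcal L=dP_{x',s'}/dP_{x,s}$. At the point $(x_l+s_lZ_l)_l$,
$$\log\mathcal L=\sum_l\Big[\frac{1-\gamma_l^2}2(\|Z_l\|^2-D)+\gamma_l^2\zeta_l^\top Z_l+D\Big(\log\gamma_l+\frac{1-\gamma_l^2}2\Big)-\frac{\gamma_l^2\|\zeta_l\|^2}2\Big].$$
Here $(1-\gamma_l^2)/2=(h_l+o(1))/\sqrt{2D}$, and the third term is $-h_l^2/2+o(1)$. By (F1), $\mathcal L$ converges in law under $P_{x,s}$ to $\mathcal L_0=e^{\mu_0G-\mu_0^2/2}$, where $G\sim\mathcal N(0,1)$.

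For $c>0$,
$$u'-cu\le\mathbb E(\mathcal L-c)_+=1-\mathbb E\min\{\mathcal L,c\}\longrightarrow\mathbb E(\mathcal L_0-c)_+ .$$
Choose $c=\exp(-\mu_0\Phi^{-1}(u_0)-\mu_0^2/2)$. The limit is then $\Phi(\Phi^{-1}(u_0)+\mu_0)-cu_0$, so $u_0'\le\Phi(\Phi^{-1}(u_0)+\mu_0)$. The same argument for $1-f$ gives $u_0'\ge\Phi(\Phi^{-1}(u_0)-\mu_0)$. □

### Proof of Lemma 2

First consider $\overline r$. The central and local limit theorems for $\chi^2_d$ give
$$\epsilon_0(p)=d+(z+o(1))\sqrt{2d},\qquad f_{\chi^2_d}(\epsilon_0(p))=\frac{\phi(z)+o(1)}{\sqrt{2d}}.$$
Thus $2R(p)=(1+o(1))\sqrt{2d}$ and $L=(1+(1+o(1))\Lambda)/\sigma_{\min}$. Both parts follow, because $\Gamma\le2z$ keeps $\Lambda/\sigma_{\min}$ bounded under either hypothesis.

Now consider $r^*$. For (b), take a consistent pair and $\|x'-x\|\le\rho$. Lemma 1 applies to $P_{x,\sigma(x)}$ and $P_{x',\sigma'(x')}$ with $\mu\le\rho(1+\Lambda)/\sigma_{\min}\le z$. The gap at $x'$ is therefore at least $1-o(1)>0$.

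For (a), let $y'$ be a runner-up, and put $v=\Phi^{-1}(\overline g_y(x))$ and $v'=\Phi^{-1}(\overline g_{y'}(x))$. Since the two scores sum to at most one, $v\le-v'$.

Let $V$ be any statistic that is standard normal under $P_{x,\sigma(x)}$. Let $g'$ output $y$ on $\{V\le v\}$ and $y'$ on $\{V>-v'\}$. Elsewhere, let it output the remaining labels in proportion to their scores. This reproduces $\overline g(x)$. For any $\sigma'$ making the pair consistent and any $\|x'-x\|=\rho$, certification and continuity give
$$P_{x',\sigma'(x')}(V\le v)\ge P_{x',\sigma'(x')}(V>-v').\tag{1}$$
Choose $l$ with $\sigma_l(x)=s$, a unit vector $e$ in block $l$, and $x'=x+\rho e$. We apply (1) twice.

First take $\sigma'$ constant and $V(w)=e^\top(w-x)/s$. Then (1) reads $\Phi(v-\rho/s)\ge\Phi(v'+\rho/s)$. So $\Gamma\ge2\rho/s$, and $\rho/s\le z$.

Second, put $h=\min\{\rho\Lambda/s,\ z+1\}$, and take
$$\sigma'_l(w)=s+\frac{hs}{\rho\sqrt{2D}}\|w-x\|,\qquad V(w)=\Phi^{-1}\big(F_{\chi^2_D}(\|w_l-x_l\|^2/s^2)\big).$$
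Keep the other coordinates of $\sigma'$ constant. This map is $\lambda$-Lipschitz, and $\sigma'_l(x')=s(1+h/\sqrt{2D})$. By (F1), the distribution function of $V$ under $P_{x',\sigma'(x')}$ is uniformly within $o(1)$ of that of $\mathcal N(h,1)$. Hence (1) gives $\Gamma\ge2h-o(1)$. Since $\Gamma\le2z$, we must have $h=\rho\Lambda/s$ for large $d$. □

### Proof of Lemma 3

Under $P_{x,s}$, the likelihood ratios $\mathcal L_j=dP_{x+\xi_j,s}/dP_{x,s}$ depend on different coordinates. They are independent, with mean $1$ and variance $e^{2r^2/s_1^2}-1$. The $j$th difference in the statement equals $\mathbb E[g_i(\mathcal L_j-1)]$. The claim follows from Bessel's inequality and $\mathbb Eg_i^2\le1$. □

### Proof of Lemma 4

Let $F(x)=U_i(\xi+x,s)$ on the subspace where the first $m$ coordinates vanish. This function is smooth with bounded derivatives. With $X'$ an independent copy of $X$, define the Ornstein–Uhlenbeck semigroup
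$$O_uF(x)=\mathbb E\,F\Big(\big(e^{-ut_l}x_l+\sqrt{1-e^{-2ut_l}}\,X'_l\big)_l\Big).$$
Expand $F$ in the orthonormal Hermite basis for the law of $X$, with coefficients $\widehat F_\nu$. The operator $O_u$ multiplies $\widehat F_\nu$ by $e^{-uE_\nu}$, where $E_\nu=\sum_lt_l|\nu_l|\le\tau|\nu|$ and $|\nu_l|$ is the degree in block $l$. By (F2),
$$\sum_\nu|\nu|\widehat F_\nu^2=\alpha^2\,\mathbb E\|\nabla F(X)\|^2\le\alpha^2/s_-^2 .$$
Cauchy–Schwarz in $u$ now gives
$$\mathbb E\sup_{u\le1}|O_uF(X)-F(X)|^2\le\int_0^1\mathbb E\,|\partial_uO_uF(X)|^2du\le\frac12\sum_\nu E_\nu\widehat F_\nu^2\le\frac{\alpha^2\tau}{s_-^2}.$$

The quantities $O_uF(X)$ and $U_i(\xi+X^{ut},s^{ut})$ are Gaussian averages of $g_i$ with the same mean. Their standard deviations differ only on the first $m$ coordinates, where they are $s_1$ and $s_1^{ut}$. We have $0\le s_1^{ut}-s_1\le\alpha^2\tau/s_1$. By (F2), applied to a block of $m$ coordinates, the two averages differ by at most $\sqrt{2m}\,\alpha^2\tau/s_-^2$. □

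### Proof of Lemma 5

Put
$$H_l=\sqrt{2D}\,|s_l-s'_l|,\qquad\theta_l=\frac{\sqrt2\,H_ls_l}{s_l^2+2\alpha^2}.$$
Set $(t_l,t'_l)=(\theta_l/\sqrt D,0)$ if $s_l\le s'_l$, and $(t_l,t'_l)=(0,\theta_l/\sqrt D)$ otherwise. By Lemma 4, replacing $(X,s)$ by $(X^t,s^t)$ and $(X,s')$ by $(X^{t'},s'^{\,t'})$ changes $U_i$ by $o(1)$ in probability. The same holds for $\Phi^{-1}\circ U_i$, since $U_i\in[p,1-p]$.

Because $\|X_l\|/\sqrt D\to\alpha$ in probability, we have, in probability,
$$\|X^t_l-X_l^{t'}\|=\alpha\theta_l+o(1),\qquad\sqrt{2D}\,|s_l^t-s_l'^{\,t'}|=\Big|H_l-\frac{\sqrt2\,\alpha^2\theta_l}{s_l}\Big|+o(1).$$
Our choice of $\theta_l$ gives
$$\frac1{s_l^2}\Big[\alpha^2\theta_l^2+\Big(H_l-\frac{\sqrt2\,\alpha^2\theta_l}{s_l}\Big)^2\Big]=\frac{H_l^2}{s_l^2+2\alpha^2}.$$
Applying Lemma 1 to the two replaced pairs completes the proof. □

### Proof of Lemma 6

Let $\delta>0$ be small. Constants denoted by $C$ or $C'$ do not depend on $\delta$, $m$, $d$ or the model.

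*Step 1: the standard deviations lie in a small ball.* Some point is certified, so Lemma 2 gives $\Lambda\le\Lambda_0:=bz/\rho+1$ for large $d$. Put $K=\Lambda_0(2a\sqrt{q/\varepsilon}+2r)$, and let
$$\mathcal B=\{s\in(0,b]^q:\|s-\mathbb E\sigma(X)\|\le K/\sqrt{2D}\}.$$
By (F3) and Chebyshev's inequality, with probability at least $1-\varepsilon/4$ we have $\sigma(X+\xi_j)\in\mathcal B$ for all $j$. In particular, some certified point has its standard deviation in $\mathcal B$. Lemma 2 then gives $\mathcal B\subset[s_0,b]^q$ for large $d$, where $s_0=\rho/(2z)$.

Choose a $\delta/\sqrt{2D}$-net $\mathcal S$ of $\mathcal B$ whose size is bounded independently of $m$ and $d$.

*Step 2: most shifts are invisible.* Call $j$ *exceptional at $x$* if $\|U(x+\xi_j,s)-U(x,s)\|_\infty>\delta$ for some $s\in\mathcal S$. By Lemma 3, at most $n|\mathcal S|e^{2r^2/s_0^2}/\delta^2$ indices are exceptional at any $x$. Take $m$ so large that this is at most $\varepsilon m/4$.

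*Step 3: choose an input.* With probability $1-o(1)$, the conclusion of Lemma 5 holds for all $i$ and all pairs in $\mathcal S$. Average the accuracy hypothesis over $X$. We obtain an $x$ satisfying this event and the event of Step 1, at which more than a fraction $(k-1)/n$ of the indices are certified and not exceptional.

Each label has exactly $m/n$ indices, so $k$ of these indices have distinct labels. For them, write $\sigma^{(j)}=\sigma(x+\xi_j)$, and let $s^{(j)}\in\mathcal S$ be a nearest net point. By (F2),
$$\|\overline g(x+\xi_j)-U(x,s^{(j)})\|_\infty\le\delta/s_0+\delta.$$
Hence, for two of the chosen indices and every $i$, Lemma 5 gives
$$\big|\Phi^{-1}(\overline g_i(x+\xi_j))-\Phi^{-1}(\overline g_i(x+\xi_{j'}))\big|\le\frac{\sqrt{2D}\,\|\sigma^{(j)}-\sigma^{(j')}\|}{\sqrt{\varsigma^2+2\alpha^2}}+C\delta.\tag{2}$$

*Step 4: packing.* The sum $\Gamma(x+\xi_j,y_j)+\Gamma(x+\xi_{j'},y_{j'})$ is at most the sum of the left sides of (2) for $i=y_j$ and $i=y_{j'}$. By Lemma 2, each of the two gaps is at least $2\rho\max\{1,\Lambda\}/\varsigma-o(1)$. The main term here is at least $2\rho/b$, so the additive errors can be absorbed into a factor. For large $d$, we obtain
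$$(1-C'\delta)\,2\rho\max\{1,\Lambda\}\frac{\sqrt{\varsigma^2+2\alpha^2}}{\varsigma}\ \le\ \sqrt{2D}\,\|\sigma^{(j)}-\sigma^{(j')}\|\ \le\ 2r\Lambda .$$
The second inequality is the Lipschitz bound.

Thus the $k$ vectors $\sigma^{(j)}$ are distinct, and $\sigma$ is not constant. The ratio of their largest to their smallest distance is at most
$$\frac1{1-C'\delta}\cdot\frac r\rho\cdot\frac{\varsigma}{\sqrt{\varsigma^2+2\alpha^2}}.$$
Choosing $\delta$ small in terms of $\eta$, before choosing $m$, proves the lemma. □

### Proof of Theorem 2

*Upper bound.* Let $k=N_q(\kappa r/\rho)+1$. We may assume that $k\le n$. By right-continuity, choose $\eta>0$ with $N_q(\kappa r/\rho+2\eta)=k-1$. Choose $\alpha<a$ with
$$\frac r\rho\cdot\frac b{\sqrt{b^2+2\alpha^2}}\le\frac{\kappa r}\rho+\eta .$$
Since $\varsigma\le b$, Lemma 6 rules out certified accuracy $(k-1)/n+\varepsilon$ on $Q_{\alpha,m}$ for large $m$ and $d$. As $\varepsilon>0$ is arbitrary, the bound follows. For constant $\sigma$, apply Lemma 6 with $k=2$.

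*Lower bound when the target is $1/n$.* Take $\sigma\equiv(b,\dots,b)$. Let $g$ give the constant score $1-(n-1)p$ to a most probable label and $p$ to the others. The gap of that label tends to infinity as $p\to0$, so Lemma 2(b) applies.

*An extension step.* Suppose that maps $s^{(1)},\dots,s^{(k)}\colon\mathcal X_d\to[s_-,b]^q$ satisfy
$$\sqrt{2D}\,\|s^{(i)}(x)-s^{(j)}(x)\|\le B,\qquad\sqrt{2D}\,\mathrm{Lip}(s^{(i)})\le B'$$
for all $i,j,x$. Put $\sigma(x)=s^{(y)}(x)$ for each $(x,y)$ in the support of $Q$ with $y\le k$. Differently labeled points are at least $2r$ apart, so
$$\sqrt{2D}\,\|\sigma(x)-\sigma(x')\|\le\Big(\frac B{2r}+B'\Big)\|x-x'\|.$$
Kirszbraun's theorem extends a map between subsets of Euclidean spaces without increasing its Lipschitz constant. Extend $\sigma$ to $\mathbb R^d$, and project its values onto $[s_-,b]^q$. This gives
$$\sigma_{\min}\ge s_-,\qquad\Lambda\le\frac B{2r}+B'.\tag{3}$$

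*The base classifier.* Suppose that $A(\rho)=k/n$ with $k\ge2$, and that $\rho$ is not a jump. Then there are $T<\kappa r/\rho$ and points $c_1,\dots,c_k\in[0,T]^q$ with mutual distances in $[1,T]$. Number the labels so that $1,\dots,k$ are the most probable. Their total mass is at least $k/n$.

Put $\Pi=T+1$. Distinct points of $\bigcup_i(c_i+\Pi\mathbb Z^q)$ are at least $1$ apart. For a large constant $\Delta$, let
$$\omega=\Delta\,b\sqrt{2D(b^2+2a^2)}.$$
Assign to $w$ the label $i$ if $(\|w_l\|^2/\omega)_l$ is at distance less than $1/2$ from $c_i+\Pi\mathbb Z^q$. If there is no such $i$, assign the label $1$. Let $g(w)$ give score $1-(n-1)p$ to the assigned label and $p$ to the others.

*The standard deviation.* Fix an integer $M\ge2$, and cut the circle $\mathbb R/\Pi\mathbb Z$ into $M$ equal half-open arcs. For each $l$, choose an arc that contains $\|x_l\|^2/\omega$ with $Q$-probability at most $1/M$. Let $\psi_l$ be continuous and $\Pi$-periodic, with slope $-(M-1)$ on this arc and slope $1$ elsewhere. After adding a constant, we have $0\le\psi_l\le2\Pi$ and
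$$\psi_l(u)\equiv u+Db^2/\omega\pmod\Pi\qquad\text{off the chosen arc.}$$
Define
$$s^{(i)}_l(x)^2=b^2-\frac\omega D\Big(\Pi-c_{i,l}+\psi_l(\|x_l\|^2/\omega)\Big).$$
Then $b-O(D^{-1/2})\le s^{(i)}_l\le b$. The right side depends only on $x_l$ and is $(2Ma/\sqrt D)$-Lipschitz on $\mathcal X_d$. The extension step therefore applies with
$$s_-=b-o(1),\qquad B=\Delta T\sqrt{b^2+2a^2}+o(1),\qquad B'=\sqrt2\,Ma/b+o(1).$$
By (3),
$$\frac{2\rho(1+\Lambda)}{\sigma_{\min}}\le\frac{\rho T}{\kappa r}\,\Delta+C_M+o(1),\tag{4}$$
where $C_M$ does not depend on $\Delta$.

*The gap.* Consider a data point $(x,y)$ with $y\le k$ that avoids all $q$ chosen arcs. Such points have mass at least $k/n-q/M$.

Let $w\sim P_{x,\sigma(x)}$. The variables $\|w_l\|^2/\omega$ are independent, and their means satisfy
$$\frac{\|x_l\|^2+D\sigma_l(x)^2}{\omega}\equiv c_{y,l}\pmod\Pi .$$
By (F1), they are asymptotically normal with standard deviations at most $1/\Delta$. Hence $w$ receives a label other than $y$ with probability at most $\pi_\Delta+o(1)$, where $\pi_\Delta=\mathbb P(\chi^2_q\ge\Delta^2/4)$.

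If $np\le\pi_\Delta$ and $d$ is large, then $\overline g_y(x)\ge1-3\pi_\Delta$, and so
$$\Gamma(x,y)\ge2\Phi^{-1}(1-3\pi_\Delta).\tag{5}$$
As $\Delta\to\infty$, we have $\log\pi_\Delta\sim-\Delta^2/8$, so the right side of (5) is asymptotic to $\Delta$.

Since $\rho T<\kappa r$, we can fix $\Delta$ so large that (4) and (5) imply the hypothesis of Lemma 2(b). All estimates are uniform in $Q$. Thus $\liminf_dA_{d,p}(\rho)\ge k/n-q/M$ for all small $p$. Let $M\to\infty$. □

### Proof of Corollary 1

We may assume that $A_0>0$. The pairs $(x,y)$ for which the classifier predicts $y$ on the open $r$-ball around $x$ form a closed set. Two such points with different labels have disjoint balls, so they are at least $2r$ apart. Conditioning $Q$ on this set therefore gives a distribution satisfying Assumption 1.

Apply the preceding construction with $k=n$, $c_i=i-1$, $T=n-1$ and $M\ge\max\{2,1/\varepsilon\}$. Its base classifier is radial and does not depend on the distribution. □

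### Proof of Theorem 3

*The hard data.* Fix $p$ and $\rho>0$, and suppose that $\rho_{d,p}>\rho$ along a sequence of dimensions. Let $\mathcal D$ be the set of $x$ whose first $m$ coordinates vanish and that satisfy $\|x\|^2+2r^2\le a^2d$. Take as data $(x+\xi_J,y_J)$, with $x$ uniform on $\mathcal D$, and choose models with certified accuracy one at radius $\rho$.

By absolute continuity, these models also have certified accuracy one on every $Q_{\alpha,m}$. Lemma 2 gives $\lambda=O(d^{-1/2})$. Together with continuity, it also gives
$$\sigma(x+\xi_j)\ge\rho/z,\qquad\Gamma(x+\xi_j,y_j)\ge2\rho/b\qquad\text{for all }x\in\mathcal D,\ j\in[m].\tag{6}$$

The constants are chosen in the following order. Put $s_0=\rho/(2z)$.

- Choose $\delta_0>0$ so that score vectors in $[p,1-p]^n$ with gaps at least $2\rho/b$ for different labels are more than $4\delta_0$ apart in $\|\cdot\|_\infty$.
- Require $m>2ne^{2r^2/s_0^2}/\delta_0^2$.
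- Choose $\tau>0$ so that
$$nm\Big(\frac{a\sqrt\tau}{s_0}+\frac{\sqrt{2m}\,a^2\tau}{s_0^2}\Big)^2\le\frac{\delta_0^2}2 .$$

For $\alpha\in(0,a)$, let $\varsigma(\alpha)=\mathbb E\sigma(X_\alpha)$ and $W(\alpha)=\alpha^2+\varsigma(\alpha)^2$. By (F3), $\sigma(X_\alpha+\xi_j)-\varsigma(\alpha)\to0$ in probability for each $j$. In particular, (6) gives $\varsigma(\alpha)\ge2s_0-o(1)$.

*The total power cannot increase.* We claim that, for each fixed $\alpha\in(0,a)$,
$$W(\alpha)\le W(e^{-\tau}\alpha)+o(1).\tag{7}$$
Otherwise, along a subsequence, $W(\alpha)\ge W(e^{-\tau}\alpha)+2\delta$ for some fixed $\delta\in(0,s_0^2]$. Define $s>0$ by $s^2=\varsigma(\alpha)^2-\delta$. Then $s\ge s_0$ for large $d$, and
$$(s^\tau)^2=s^2+\alpha^2(1-e^{-2\tau})\ge\varsigma(e^{-\tau}\alpha)^2+\delta .$$
Let $X=X_\alpha$. The vector $X^\tau$ has the law of $X_{e^{-\tau}\alpha}$. So, with probability $1-o(1)$, we have $X\in\mathcal D$ and
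$$\sigma(X+\xi_j)>s,\qquad\sigma(X^\tau+\xi_j)<s^\tau\qquad\text{for all }j.$$
On this event, the intermediate value theorem gives $t_j\in(0,\tau)$ with $\sigma(X^{t_j}+\xi_j)=s^{t_j}$. Thus $X^{t_j}\in\mathcal D$ and
$$\overline g(X^{t_j}+\xi_j)=U(X^{t_j}+\xi_j,s^{t_j}).$$

Apply Lemma 4, Chebyshev's inequality and a union bound over $i$ and $j$. With probability at least $1/2-o(1)$, each of these vectors is within $\delta_0$ of $U(X+\xi_j,s)$ in $\|\cdot\|_\infty$. The supremum in Lemma 4 is what allows the $t_j$ to be random.

By Lemma 3, more than half of the vectors $U(X+\xi_j,s)$ are within $\delta_0$ of $U(X,s)$. Two of them have different labels. We obtain two differently labeled data points whose score vectors are within $4\delta_0$ of each other. This contradicts (6) and proves (7).

Applying (7) a fixed number $\ell$ of times gives
$$W(\alpha)\le W(e^{-\ell\tau}\alpha)+o(1)\le b^2+e^{-2\ell\tau}a^2+o(1).$$
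Letting $\ell\to\infty$, we conclude that
$$(\rho/z)^2\le\limsup_d\varsigma(\alpha)^2\le b^2-\alpha^2\qquad\text{for every }\alpha\in(0,a).\tag{8}$$

*Upper bounds.* If $b\le a$, then (8) fails for $\alpha$ close to $a$. Hence $\rho_{d,p}\to0$.

If $b>a$, fix $\alpha<a$ and $\eta>0$ at the outset. Take $m$ large enough also for Lemma 6, with $k=n$ and $\varepsilon=1/n$. That lemma, the bound $N_1(t)\le1+t$, and (8) give
$$n-1\le\frac r\rho\sqrt{\frac{b^2-\alpha^2}{b^2+\alpha^2}}+\eta.$$
Let $\eta\to0$ and $\alpha\to a$.

*Lower bound.* Let $b>a$. For $x\in\mathcal X_d$, write $\alpha=\|x\|/\sqrt d$ and $\beta=\sqrt{b^4-\alpha^4}$. Put
$$V(w)=\frac{\|w\|^2-db^2}{\Delta\sqrt{2d}}+nb^2 .$$
The points $0,b^2,\dots,(n-2)b^2$ cut the line into $n$ intervals. Let $g(w)$ give score $1-(n-1)p$ to the index of the interval containing $V(w)$, and $p$ to the other labels. Define
$$c_1=-\beta/2,\qquad c_i=(i-\tfrac32)b^2\ \ (1<i<n),\qquad c_n=(n-2)b^2+\beta/2,$$
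$$s^{(i)}(x)^2=b^2-\alpha^2+\Delta\sqrt{2/d}\,(c_i-nb^2).$$

Under $P_{x,s^{(i)}(x)}$, the statistic $V$ has mean $c_i$. By (F1), it is asymptotically normal with standard deviation $\beta/\Delta+o(1)$. Since $\beta\le b^2$, the point $c_i$ lies in the $i$th interval, at distance at least $\beta/2$ from every cut. So (5) holds at every data point, for small $p$ and large $d$.

We have $s^{(i)}\le b$, and the quantity
$$\frac{c_n-c_1}{\sqrt{b^2-\alpha^2}}=\frac{(n-2)b^2}{\sqrt{b^2-\alpha^2}}+\sqrt{b^2+\alpha^2}$$
increases with $\alpha$. The extension step therefore applies, up to $o(1)$ terms, with
$$s_-=\sqrt{b^2-a^2},\qquad B=\Delta\,\frac{(n-2)b^2+\sqrt{b^4-a^4}}{\sqrt{b^2-a^2}},\qquad B'=\frac{\sqrt2\,a}{\sqrt{b^2-a^2}}.$$
By (3),
$$\frac{2\rho(1+\Lambda)}{\sigma_{\min}}\le\frac\rho r\cdot\frac{(n-2)b^2+\sqrt{b^4-a^4}}{b^2-a^2}\,\Delta+C+o(1),$$
where $C$ does not depend on $\Delta$. If $\rho/r$ is below the lower bound in the theorem, the coefficient of $\Delta$ is less than one. Take $\Delta$ large, then $p$ small, then $d$ large. By (5) and Lemma 2(b), every data point is certified at radius $\rho$. □
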